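# Auditing Mean-Score Parity of Overparameterized Learners Without Minority Test Data: The Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

An overparameterized model can look fair on its training set and be unfair on new data, and minority examples are often too scarce to hold out. We determine how well test disparity can be estimated when the training algorithm is arbitrary but can be rerun. Consider $n$ i.i.d. examples in dimension $p\ge n$, four label–group cells with probabilities bounded below and covariances at most the identity, and a linear score of norm at most one. Given $w$ spare examples from one cell and none from the others, the minimax error for the gap in mean scores, truncated at one, has order

$$\min\Big\{1,\Big(\frac{p}{n\min\{w+1,\sqrt n\}}\Big)^{1/4}\Big\}.$$

Thus the training set alone does not suffice, but spare *majority* examples permit an audit of the *minority* whenever $p=o(n^{3/2})$. The resulting criterion remains valid when imposed as a training constraint. For independent Gaussian features with cell-specific variances, the upper bound extends to strong equalized odds and arbitrary nonlinear predictors. For correlated Gaussian features, we prove that this extension is impossible. The lower bounds use specially constructed, computationally unrestricted learners.

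## 1. Introduction

Fair empirical risk minimization (ERM) imposes parity on the training set and relies on generalization to carry it to new data (Donini et al., 2018). Large models defeat this approach by overfitting the constraint (Cherepanova et al., 2021; Veldanda et al., 2023).

Mai & Loubes (2026) found a remedy for ridge-regularized ERM with independent features and a noise law shared by all groups. Test fairness holds asymptotically exactly when the representer coefficients have equal group averages, and this criterion can be used to tune a bias overcompensation without a holdout set. They also showed that the criterion fails once it is imposed as a constraint. They asked what should replace it for more general data, such as data with group-specific variances.

### 1.1. Fairness Criteria in the Overparameterized Regime

These findings raise three questions.

1. Does every learner have an empirical criterion for test fairness that is valid without a data model?
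2. Can such a criterion survive being optimized against?
3. Can it control entire score distributions?

When $p\ll n$, the empirical cell means answer the first two questions for the mean scores of linear models. When $p\ge n$, their errors can have norm of order $\sqrt{p/n}$, and a learner can align its weights with those errors. We study this second regime, assuming no convexity, symmetry or stability of the learner.

### 1.2. Our Contributions

- **The minimax rate.** For mean-score parity under a covariance bound, Theorem 4.3 gives the optimal auditing error up to constants, at a fixed sample size. For $p/n\le w\le\sqrt n$, having $w$ spare majority examples is as useful as having a test set of order $\sqrt{nw/p}$ in every cell.
- **A criterion that can be imposed.** Theorem 4.4 constructs corrected cell means that remain valid when the learner reads them. They yield a convex fair ERM whose mean-score parity generalizes under the same covariance bound.
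- **The role of group-specific variances.** Strong equalized odds can be audited for every predictor when the features are independent Gaussians (Theorem 5.3). With correlated Gaussian features, this fails for every $p\ge n$, even for linear scores and with unlimited majority data (Theorem 6.1).

## 2. Related Work

**Generalization of fairness constraints.** Woodworth et al. (2017) and Cotter et al. (2019) use a second sample, containing all groups, to enforce fairness. Wald et al. (2022) show that interpolation can preclude invariance. Yan & Zhang (2022) study audits that resist manipulation. Our auditor may have no fresh examples from three of the four cells, but it can rerun training.

**Evaluation without a test set.** Gastpar et al. (2024) study which algorithms have a test loss that is estimable from training data. They prove positive results under stability and constant-error lower bounds for certain unstable algorithms. Luo & Barber (2024) establish limits on black-box tests of an algorithm's average risk, whereas our target is the particular fitted model. Talwar (2026) studies evaluation with neither a fresh test set nor access to training. Wainwright (2025) bounds prediction error by refitting on perturbed data.

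**Sources of the techniques.** Our upper bounds use the Widrow–Hoff update (Cesa-Bianchi et al., 1996), random stopping (Helmbold & Warmuth, 1995) and multiplicative weights (Hardt & Rothblum, 2010). Hiding a small change of the sample within its natural fluctuations is the idea behind sample amplification (Axelrod et al., 2020).

Using a code to leave two competing hypotheses follows Elder (2016) and the parity examples of Gastpar et al. (2024). We also use Shannon's random codebooks and Shamir's (1979) secret sharing. The new ingredient in the sharp lower bound is a superposition of many overlapping codes, almost all of which can be decoded. Its use of many rare events is inspired by Talagrand (1996).

## 3. Problem Setup

### 3.1. Disparity and Audits

An example is $(x,y,s)$, with binary label $y$ and sensitive attribute $s$. Its *cell* is $g=(y,s)$. Cell $g$ has probability $\pi_g$, feature law $P_g$, mean $\mu_g$ and covariance $\Sigma_g$.

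A *learner* $A$ is a measurable, possibly randomized map from a training set $D$ to a vector $\beta$ with $\|\beta\|\le1$. Its test disparity is

$$\Delta(\beta)=\max_y|\langle\beta,\mu_{y1}-\mu_{y0}\rangle|.$$

This is the population quantity behind the constraints of Donini et al. (2018) and Mai & Loubes (2026).

Fix a *reference cell* $g_0$, which in applications is the majority cell. An *auditor* $\mathcal T$ knows $A$ and observes $D$ and $\beta=A(D)$. It also receives $w$ fresh examples from $g_0$ and $m$ from each other cell. The main case is $m=0$. Write $\bar w=\min\{w+1,\sqrt n\}$.

### 3.2. Corrected Means via Replacement

The auditor draws a random $j=O(\bar w)$ and replaces $j$ examples from each non-reference cell by spare reference examples. It then restores the removed examples, one per cell at a time. This produces training sets $D_0,\dots,D_j=D$, all of size $n$.

Before each restoration, it runs the learner and uses the examples about to be restored to correct its estimates $\hat\mu_g$ in the learned direction. Algorithm 1 in Appendix B gives the details. The final model is trained on the original $D$.

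## 4. Sharp Characterization of the Auditing Error

**Assumption 4.1** (Sampling). The $n$ training examples are i.i.d., and $\pi_g\ge\pi_{\min}>0$ for every cell.

**Assumption 4.2** (Features). We have $x\in\mathbb R^p$, $p\ge n$, and $\Sigma_g\preceq I$ for every cell.

The four feature laws are otherwise arbitrary and unrelated. Throughout, positive constants $c,C$ depend only on $\pi_{\min}$, and $n$ exceeds such a constant. For fixed cell probabilities, define

$$R(n,p,w,m)=\sup_A\ \inf_{\mathcal T}\ \sup_{(P_g)}\ \mathbb E\big[|\mathcal T-\Delta(A(D))|\wedge1\big],$$

where $(P_g)$ ranges over the laws allowed by Assumption 4.2.

**Theorem 4.3** (Minimax rate). *Under Assumptions 4.1 and 4.2, for integers $0\le m\le\min\{w,\sqrt n\}$,*

$$c\rho\le R(n,p,w,m)\le C\rho,\qquad \rho=\min\Big\{\frac1{\sqrt{m+1}},\Big(\frac p{n\bar w}\Big)^{1/4}\Big\}.$$

The upper bound needs only black-box calls to the learner. The lower bound holds for a deterministic learner known to the auditor. With constant probability, its disparity is either exactly zero or at least $c\rho$, and the two possibilities are equally likely given everything the auditor sees.

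The upper bound comes from a stronger statement, in which the learner may read the criterion and propose several directions.

**Theorem 4.4** (Corrected means). *Let Assumptions 4.1 and 4.2 hold. Let $A$ be any measurable, possibly randomized map from a training set and four vectors to an orthogonal projector of rank at most $J$, where $J\ge1$. Algorithm 1 uses at most $w$ spare reference examples and $\bar w$ calls to $A$. For its output $\hat\mu$, set*

$$\Pi=A(D,\hat\mu),\qquad e=\max_g\|\Pi(\hat\mu_g-\mu_g)\|.$$

*Then*

$$\mathbb E[e\wedge1]\le C\Big(\frac{Jp}{n\bar w}\Big)^{1/4}.$$

*The same holds in a separable Hilbert space if $\Sigma_g\preceq I$ and $\operatorname{tr}\Sigma_g\le p$, with $p\ge n$.*

The last statement covers kernel methods. The same map $A$ must be used in the auditor's calls and in the final run.

## 5. Consequences

### 5.1. When Majority Data Suffice

**Corollary 5.1** (Consistency threshold). *Under Assumptions 4.1 and 4.2, $R(n,p,w,0)\to0$ if and only if $p=o(n\bar w)$.*

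Taking $w=0$ shows that balanced coefficients have no analogue valid for all learners and all distributions, even if the criterion may depend on the learner.

When $p\asymp n$, however, any $w\to\infty$ restores consistency. The optimal error is of order $w^{-1/4}$ until $w\asymp\sqrt n$, and of order $n^{-1/8}$ thereafter. If one cell has a known law, its spare examples can be simulated.

### 5.2. Correcting Fair ERM

Consider ridge-regularized ERM under the two linear constraints

$$\langle\beta,\hat\mu_{y1}-\hat\mu_{y0}\rangle=0,\qquad y\in\{0,1\}.\tag{1}$$

For a convex loss this is a convex program. The difference between $\hat\mu_g$ and the empirical cell mean plays the role of the bias compensation.

**Corollary 5.2** (Training against the criterion). *Under Assumptions 4.1 and 4.2, run Algorithm 1 with either learner below, and let $e$ be as in Theorem 4.4.*

*(i) Suppose the output $\hat\beta$ satisfies (1), and let $\Pi$ project onto its span. Then $\Delta(\hat\beta)\le2e\|\hat\beta\|$, with $J=1$.*

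*(ii) Let $F_D$ be any training objective, let $\Psi:\mathbb R^4\to\mathbb R$ be 1-Lipschitz in the maximum norm, and put*

$$O_\mu(\beta)=F_D(\beta)+\Psi\big((\langle\beta,\mu_g\rangle)_g\big).$$

*Suppose $\hat\beta$ minimizes $O_{\hat\mu}$ over the unit ball. Given learners $A_1,\dots,A_{J-1}$, let $\Pi$ project onto the span of their outputs and $\hat\beta$. Then*

$$O_\mu(\hat\beta)\le\min_iO_\mu(A_i(D))+2e.$$

In (ii), $\Psi$ can penalize test disparity and reward test separation of the classes. The competitors can be overcompensated ERMs on a grid of compensation levels, scaled into the unit ball.

### 5.3. Strong Equalized Odds for Arbitrary Predictors

For a measurable score $f$, the violation of strong equalized odds is

$$V_P(f)=\max_y\sup_\tau|P_{y1}(f>\tau)-P_{y0}(f>\tau)|.$$

To control it, we replace corrected means by corrected distributions $Q=(Q_g)$.

**Theorem 5.3** (Corrected distributions). *Let Assumption 4.1 hold. Suppose a given density estimator satisfies $\mathbb E\,\mathrm{KL}(P_g\|\hat Q_g)\le K$, with $K\ge1$, in each cell and at each sample size at least $\pi_{\min}n/4$. Let $A$ be any measurable, possibly randomized map from $(D,Q)$ to a score. For the output $Q$ of Algorithm 2 and $f=A(D,Q)$,*

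$$\mathbb E\max_g\sup_\tau|P_g(f>\tau)-Q_g(f>\tau)|\le C(K/\bar w)^{1/4}.$$

*Consequently $\mathbb E|V_P(f)-V_Q(f)|\le 2C(K/\bar w)^{1/4}$. For $p\ge n$ features that are independent Gaussians within each cell, with unknown cell-specific means and positive variances, one may take $K=Cp/n$.*

The predictor can therefore be a network of any size, trained to be fair under $Q$. The initial density estimate need not be consistent, since $K=o(\bar w)$ suffices.

## 6. Further Discussion: Can Correlated Features Be Allowed?

Theorem 4.3 allows arbitrary correlations but concerns means. For score distributions, some further structure is necessary.

**Theorem 6.1** (Group-specific covariances prevent an audit). *Let Assumption 4.1 hold and let $p\ge n$. There is a deterministic learner of linear scores $f$ with the following property. Give an auditor $D$ and any number of fresh examples from the three cells other than $(1,0)$. For every such auditor, there are centered Gaussian laws $P_g$, with covariance eigenvalues in $[1/16,16]$, for which*

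$$\mathbb P\big(|\mathcal T-V_P(f)|\ge c\big)\ge1/60.$$

All cell means vanish here. The obstruction lies entirely in the variance of one cell along the learned direction.

## 7. Concluding Remarks

Under a covariance bound, a criterion for mean-score parity can tolerate arbitrary learners, including ones that optimize against it. Theorem 4.3 determines how much additional data an audit requires, and shows that all of it can come from one cell when $p=o(n^{3/2})$.

The rates are worst-case, and particular learners can be much easier to audit. Both hard learners may take exponential time. The hard distributions for Theorem 4.3 also encode information in a high-precision coordinate. We do not determine the optimal rate for Gaussian means, prove the rate in Theorem 5.3 optimal, or analyze the running time of Algorithm 2.

## A. Proofs of the Theoretical Results

**Notation.** Let $n_g$ count cell $g$ in $D$, and write $n_0,\pi_0$ for the reference cell. Let $(a)_k=a(a-1)\cdots(a-k+1)$. Set

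$$j_{\max}=\Big\lfloor\min\Big\{\frac w4,\frac{\pi_{\min}\sqrt n}{12}\Big\}\Big\rfloor,\qquad T=j_{\max}+1\ge c\bar w.$$

The event $G=\{n_g\ge n\pi_g/2\text{ for all }g\}$ has probability at least $1-4e^{-cn}$.

### A.1. The Replacement Lemma

Fix $j\le j_{\max}$. The *actual path* of length $j$ is defined as follows.

For each $g\ne g_0$, choose distinct cell-$g$ positions $i_{0,g},\dots,i_{j-1,g}$ uniformly in $D$, and call their features $x_{t,g}$. Assign a separate spare reference example to each chosen position. Obtain $D_t$ by overwriting the positions $i_{t',g}$ with $t'\ge t$ by their assigned examples. Let $x_{t,g_0}$, for $t<j$, be further spare examples. This uses $4j\le w$ spare examples, and $D_j=D$.

The *ideal path*, with expectation $\mathbb E^*$, starts from an i.i.d. sample $D_0$ of size $n$ and independent draws $x_{t,g}\sim P_g$ for all $t\ge0$. For $t<j_{\max}$, it forms $D_{t+1}$ by choosing a uniform ordered triple of distinct reference positions in $D_t$. It overwrites them with the three examples $(x_{t,g},g)$, $g\ne g_0$.

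The ideal path is well defined on the event $G_0$ that every cell has at least $\pi_{\min}n/4$ examples in $D_0$. On this path, $x_{t,g}$ is independent of the history up to $D_t$.

**Lemma A.1.** *For every nonnegative function $\Phi$ of the length-$j$ path and of independent random seeds,*

$$\mathbb E[\Phi1_G]\le C\big(\mathbb E^*[\Phi^21_{G_0}]\big)^{1/2}.$$

*Proof.* Condition on the cell labels of $D_j$ and on the chosen positions. Under both constructions, the feature vectors are then independent, each with the law of its cell. The likelihood ratio of the actual path to the ideal path is therefore that of these discrete variables.

On $G$, their respective probabilities are

$$\frac{\prod_g\pi_g^{n_g}}{\prod_{g\ne g_0}(n_g)_j}\qquad\text{and}\qquad\frac{\pi_0^{n_0+3j}\prod_{g\ne g_0}\pi_g^{n_g-j}}{(n_0+3j)_{3j}}.$$

Their ratio is

$$\Lambda=\frac{(n_0+3j)_{3j}}{(n\pi_0)^{3j}}\prod_{g\ne g_0}\frac{(n\pi_g)^j}{(n_g)_j}.$$

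On $G$ we have $n_g-j\ge n\pi_g/4$, so $G_0$ holds. Using $\log(1+u)\le u$ gives

$$\log\Lambda\le\frac{Cj}{n}\Big(j+\sum_g|n_g-n\pi_g|\Big)\le C+\frac C{\sqrt n}\sum_g|n_g-n\pi_g|.$$

Hoeffding's and Hölder's inequalities yield $\mathbb E[\Lambda1_G]\le C$. By Cauchy–Schwarz,

$$\mathbb E[\Phi1_G]^2\le\mathbb E[\Lambda1_G]\,\mathbb E[\Phi^2\Lambda^{-1}1_G]\le C\,\mathbb E^*[\Phi^21_{G_0}].\qquad\square$$

### A.2. Proof of Theorem 4.4

If $p>nJT$, the claim is trivial after enlarging $C$. Otherwise the step size is $\eta=\sqrt{p/(nJT)}\le1$.

Run the recursion of Algorithm 1 along the ideal path, conditionally on $G_0$. Fix $g$ and put $r_t=\hat\mu_{t,g}-\mu_g$. Then

$$r_{t+1}=r_t-\eta\Pi_tr_t+\eta\Pi_t(x_{t,g}-\mu_g).$$

The last term is conditionally centered, and $\operatorname{tr}(\Pi_t\Sigma_g)\le J$. Hence

$$\mathbb E^*\|r_{t+1}\|^2\le\mathbb E^*\|r_t\|^2-\eta\,\mathbb E^*\|\Pi_tr_t\|^2+\eta^2J.$$

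The initial estimate averages at least $\pi_{\min}n/4$ examples, so $\mathbb E^*\|r_0\|^2\le Cp/n$. Telescoping gives

$$\frac1T\sum_{t<T}\mathbb E^*\|\Pi_tr_t\|^2\le\frac{Cp}{n\eta T}+\eta J\le C\sqrt{\frac{Jp}{nT}}.$$

The recursion does not depend on the stopping index $j$. Apply Lemma A.1 with $\Phi=\|\Pi_jr_j\|$, average over the uniform $j$ using Jensen's inequality, and sum over the four cells. The complement of $G$ contributes at most $4e^{-cn}$. The argument uses the dimension only through $\operatorname{tr}\Sigma_g\le p$. $\square$

### A.3. Proof of Theorem 4.3

For the upper bound, apply Theorem 4.4 to the projector onto $\beta=A(D)$. The estimate $\max_y|\langle\beta,\hat\mu_{y1}-\hat\mu_{y0}\rangle|$ has error at most $2e$. If $m\ge1$, averaging $m$ fresh scores in each cell instead gives expected error at most $4/\sqrt m$. Use the better procedure.

For the lower bound, relabel the cells so that $g_0=(1,1)$. Set

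$$L=\lfloor p/n\rfloor,\quad q=p-2,\quad W=10\lceil\bar w\rceil,\quad \varepsilon=\frac1{10}\min\Big\{\frac1{\sqrt{LW}},\frac1{L(m+1)}\Big\}.$$

Then

$$c\rho^2\le\varepsilon L\le\tfrac1{10},\qquad \varepsilon q\ge c\sqrt n.\tag{2}$$

The distribution will encode many secrets through sparse linear equations. Almost all secrets can be recovered and subtracted, which lets them share the same $q$ coordinates. We arrange that, with constant probability, one secret is known up to a single bit, and that this bit decides fairness.

**Step 1: controlling the amount of evidence.** There are a nondecreasing integer function $\psi$ with $\psi(0)=0$ and an integer $n_*\ge\pi_{\min}n$ such that, with probability at least $1/2$,

$$n-n_0+\psi(n_0)\in[n_*,n_*+W],\qquad\psi(n_0+w)=\psi(n_0).\tag{3}$$

If $w+1\ge\sqrt n$, take $\psi=0$ and $n_*=\lfloor(1-\pi_0)n\rfloor-W/2$, and apply Chebyshev's inequality.

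Otherwise take $\psi(k)=W\lfloor(k+\alpha)/W\rfloor$ and $n_*=n+\alpha-W$. The first condition in (3) always holds. For uniform $\alpha\in\{0,\dots,W-1\}$, the second fails with probability $w/W\le1/10$. Some fixed $\alpha$ therefore works.

**Step 2: sparse equations.** Put

$$N_*=Ln_*,\qquad H=LW,\qquad k_0=\lfloor(1-\varepsilon)\varepsilon N_*\rfloor,\qquad r=k_0+1.$$

A *sparse vector* is drawn uniformly from $\mathbb F_2^r$ with probability $\varepsilon$, and is zero otherwise. Let $b_N(k)=\mathbb P(\mathrm{Bin}(N,\varepsilon)=k)$ and $b_*=b_{N_*}(k_0)$.

**Lemma A.2.** *For $N\in[N_*,N_*+H]$, the rank of $N$ independent sparse vectors satisfies*

$$\mathbb P(\mathrm{rank}=r-1)\ge cb_*,\qquad\mathbb P(\mathrm{rank}<r)\le2b_*/\varepsilon.$$

*Proof.* Since $n$ is large, $H\le N_*/5$. We have

$$\frac{b_N(k-1)}{b_N(k)}=\frac{k(1-\varepsilon)}{(N-k+1)\varepsilon}\le1-\varepsilon\qquad(1\le k\le k_0),$$

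$$\frac{b_N(k+1)}{b_N(k)}\le\frac{N}{N_*(1-\varepsilon)^2}\le\frac32\qquad(k_0\le k\le N).$$

By a union bound over nonzero orthogonal vectors, $k$ uniform vectors fail to span $\mathbb F_2^r$ with probability at most $2^{r-k}$. Thus

$$\mathbb P(\mathrm{rank}<r)\le b_N(k_0)\Big(\frac1\varepsilon+\sum_{l\ge1}2^{1-l}(3/2)^l\Big)\le\frac{2b_N(k_0)}\varepsilon.$$

Also, $r-1$ uniform vectors are independent with probability at least $1-\sum_{l=0}^{r-2}2^{l-r}\ge1/2$. So $\mathbb P(\mathrm{rank}=r-1)\ge b_N(k_0)/2$.

It remains to show that $cb_*\le b_N(k_0)\le b_*$. For $N_*\le N<N_*+H$,

$$\frac{b_{N+1}(k_0)}{b_N(k_0)}=\frac{1-\varepsilon}{1-k_0/(N+1)},\qquad 0\le\varepsilon-\frac{k_0}{N+1}\le\gamma:=\varepsilon^2+\frac{\varepsilon H+1}{N_*}.$$

Each ratio therefore lies in $[e^{-2\gamma},1]$. Finally,

$$H\gamma=H\varepsilon^2+\varepsilon L\,\frac{W^2}{n_*}+\frac H{N_*}\le C.\qquad\square$$

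**Step 3: a prior on distributions.** Introduce *entries* $v=(i,k)$, each with an owner $i$ and a threshold $t(v)$:

- For $1\le i\le q$ and $1\le k\le(n+3m)L$, set $t(i,k)=k$.
- For $i=0$ and $1\le k\le L\psi(n+w)$, set $t(0,k)=\min\{t:L\psi(t)\ge k\}$.

Let $M=\lceil1/b_*\rceil$. Draw independent sparse vectors $a_{jv}$, for $j\le M$ and all entries $v$. These vectors are public and will be fixed in Step 5.

Draw independent uniform secrets $\theta_1,\dots,\theta_M\in\mathbb F_2^r$, and define

$$z_v=(\langle a_{jv},\theta_j\rangle)_{j\le M}\in\mathbb F_2^M,\qquad\sigma_i=(-1)^{\sum_j\langle a_{j,(i,1)},\theta_j\rangle}\quad(1\le i\le q).$$

Embed the set $\mathbb F_2^M$ in a sufficiently large finite field $\mathbb F$. For each $v$, draw a polynomial $h_v$ over $\mathbb F$ of degree less than $t(v)$, with constant term $z_v$ and independent uniform remaining coefficients. The secrets and polynomials parametrize the data distribution.

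A *token* of owner $i$ consists of $i$, a fresh uniform point $u\in\mathbb F\setminus\{0\}$, and the values $h_v(u)$ for all entries owned by $i$. A reference example carries one token of owner $0$. Any other example carries $L$ tokens with independent uniform owners $I_1,\dots,I_L\in\{1,\dots,q\}$.

Encode an example's tokens as a number $\tau\in[0,1]$ by a fixed injection. With $\mathbf e_i$ the standard basis of $\mathbb R^q$, its features are

$$x=(0,\tau,1)\ \text{ in the reference cell},\qquad x=\Big(\sqrt{\tfrac q{2L}}\sum_{l=1}^L\sigma_{I_l}\mathbf e_{I_l},\ \tau,\ 0\Big)\ \text{ otherwise}.$$

In the second case, the first block has mean $\sqrt{L/(2q)}\,\sigma$ and covariance at most $I/2$. Since $\operatorname{Var}\tau\le1/4$, Cauchy–Schwarz bounds the full covariance by $3I/4$. Assumption 4.2 therefore holds for every parameter value.

An entry $v$ is *open* in a sample if its owner has at least $t(v)$ tokens there. If the evaluation points are distinct, interpolation recovers $z_v$ for each open entry. The evaluations of an entry that is not open are independent of $z_v$, because fewer than $t(v)$ nonzero points are used.

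Let $S$ be the set of entries open in $D$, and $S'$ the set open in all the auditor's data. By construction, $|S|=L(n-n_0+\psi(n_0))$. On (3),

$$|S|\in[N_*,N_*+H],\qquad|S'\setminus S|\le3mL.\tag{4}$$

**Step 4: the learner.** Call $j$ *solved* if $(a_{jv})_{v\in S}$ has rank $r$, and *ambiguous* if it has rank $r-1$. The learner takes the first ambiguous index $j_*$ and the unique nonzero $\kappa$ orthogonal to all $a_{j_*v}$, $v\in S$.

Let $\mathcal C$ be the set of $i\in\{1,\dots,q\}$ such that:

- owner $i$ has no token in $D$;
- $\langle a_{j_*,(i,1)},\kappa\rangle=1$;
- $a_{j,(i,1)}=0$ for every unsolved $j\ne j_*$.

The learner finds the lexicographically first secrets $\tilde\theta$ consistent with $(z_v)_{v\in S}$, and computes their signs $\tilde\sigma$. All solved secrets are correct, and $\theta_{j_*}\in\{\tilde\theta_{j_*},\tilde\theta_{j_*}+\kappa\}$. Consequently

$$\sigma_i=\chi\tilde\sigma_i\quad\text{for all }i\in\mathcal C,$$

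where $\chi=1$ in the first case and $\chi=-1$ in the second.

Let $k_1=\lceil c_1\varepsilon q\rceil$, where $c_1\le1$ is chosen in Step 5. Let $\mathcal C'$ consist of the first $k_1$ elements of $\mathcal C$, and put $d=\sqrt{Lk_1/(2q)}$. By (2), $c\rho\le d\le1/2$. The learner outputs

$$\beta=\frac1{\sqrt2}\Big(k_1^{-1/2}\sum_{i\in\mathcal C'}\tilde\sigma_i\mathbf e_i,\ 0,\ d\Big),$$

or zero if any step cannot be carried out. Always $\|\beta\|\le1$. The two cells with $y=0$ have the same law, so a nonzero output satisfies

$$\Delta(\beta)=\frac{d(1-\chi)}{\sqrt2}\in\{0,\sqrt2\,d\}.\tag{5}$$

**Step 5: the construction succeeds with constant probability.** Let $\Omega$ record the cells, owners and evaluation points in all the auditor's data. It is independent of the vectors $a_{jv}$, the secrets and the polynomials.

Given the cells, the expected number of owners in $\{1,\dots,q\}$ absent from $D$ is at least $q(1-1/q)^{q+2}\ge q/3$. This number is at most $q$, so it is at least $q/6$ with probability at least $1/5$. Choose $\mathbb F$ large enough that all evaluation points are distinct with probability at least $1/2$. These two events and (3) hold together with probability at least $1/20$. Fix such an $\Omega$.

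Now average over the vectors $a_{jv}$. The ranks for different $j$ are independent, and $1\le Mb_*\le2$. By Lemma A.2, an ambiguous index exists with probability at least some constant $2c_2>0$. The expected number of unsolved indices is at most $4/\varepsilon$. Thus, with probability at least $c_2$, an ambiguous index exists and at most $4/(c_2\varepsilon)$ indices are unsolved.

Condition on vectors $(a_{jv})_{j\le M,\,v\in S}$ with this property. Each absent owner belongs to $\mathcal C$ independently, with probability at least

$$\frac\varepsilon2(1-\varepsilon)^{4/(c_2\varepsilon)}\ge\frac\varepsilon2e^{-8/c_2}.$$

Take $c_1=e^{-8/c_2}/48$. Then $\mathbb E|\mathcal C|\ge4c_1\varepsilon q$, and (2) and Chebyshev's inequality give $|\mathcal C|\ge k_1$ with probability $1-o(1)$. By (4), with probability at least $1-3mL\varepsilon\ge0.7$ we also have

$$a_{j_*v}=0\quad\text{for all }v\in S'\setminus S.\tag{6}$$

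Call it *success* when the evaluation points are distinct, an ambiguous index exists, $|\mathcal C|\ge k_1$, and (6) holds. Success depends only on $\Omega$ and the vectors $a_{jv}$, and has probability at least $c_2/40$. Fix vectors for which this bound holds. The learner is now deterministic and was chosen without reference to the auditor.

**Step 6: the auditor cannot determine $\chi$.** Fix a successful $\Omega$. The law of the auditor's data depends on the secrets only through $(z_v)_{v\in S'}$. Indeed, other entries reveal nothing, and every observed sign $\sigma_i$ is determined by the open entry $(i,1)$.

The map $\theta_{j_*}\mapsto\theta_{j_*}+\kappa$ preserves the uniform prior on the secrets. By (6) and the definition of $\kappa$, it also preserves $(z_v)_{v\in S'}$, while it reverses $\chi$. Hence $\chi$ is uniform given the auditor's data.

By (5), every auditor has prior-averaged truncated error at least $(c_2/40)\,d/\sqrt2\ge c\rho$. Some distribution in the support of the prior has at least this error. $\square$

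### A.4. Proofs of Corollaries 5.1 and 5.2

Corollary 5.1 is Theorem 4.3 with $m=0$.

For Corollary 5.2, every $\beta$ in the range of $\Pi$ satisfies $|\langle\beta,\hat\mu_g-\mu_g\rangle|\le e\|\beta\|$. Together with (1), this proves (i). For (ii), it gives

$$O_\mu(\hat\beta)\le O_{\hat\mu}(\hat\beta)+e\le O_{\hat\mu}(A_i(D))+e\le O_\mu(A_i(D))+2e.\qquad\square$$

### A.5. Proof of Theorem 5.3

Assume $K\le\bar w$, since otherwise the claim is trivial. Run Algorithm 2 on the ideal path, conditionally on $G_0$. Fix a cell and a round, and omit their indices.

Let $\mathcal H$ consist of the indicators of $\{f>\tau\}$ and $\{f\ge\tau\}$, $\tau\in\mathbb R$. Let $P_B$ be the empirical law of the next $B$ examples, and put

$$\xi=\sup_{h\in\mathcal H}|P_Bh-Ph|,\qquad\delta=\sup_{h\in\mathcal H}|Ph-Qh|.$$

The batch is independent of $f$, so the Dvoretzky–Kiefer–Wolfowitz inequality, $\mathbb P(\xi>u)\le2e^{-2Bu^2}$, gives $\mathbb E^*\xi^2\le1/B$.

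The algorithm chooses $h$ maximizing the absolute value of $a=P_Bh-Qh$, and sets $dQ'\propto e^{4ah}dQ$. Hoeffding's lemma gives $\log Qe^{4ah}\le4aQh+2a^2$. Therefore

$$\mathrm{KL}(P\|Q')-\mathrm{KL}(P\|Q)\le-4a(Ph-Qh)+2a^2\le-2a^2+4|a|\xi\le-a^2+4\xi^2.$$

Since $\delta\le|a|+\xi$,

$$\delta^2\le2\big(\mathrm{KL}(P\|Q)-\mathrm{KL}(P\|Q')\big)+10\xi^2.$$

There are $T'=\lfloor j_{\max}/B\rfloor+1\ge T/B$ possible stopping rounds. Telescoping, with $B=\lceil\sqrt{\bar w/K}\rceil$, yields

$$\frac1{T'}\sum_{t<T'}\mathbb E^*\delta_t^2\le\frac{2KB}T+\frac{10}B\le C\sqrt{K/\bar w}.$$

Apply Lemma A.1 at the lengths $j=Bt$ and finish as in Appendix A.2. The bound on $|V_P-V_Q|$ follows from the triangle inequality.

For independent Gaussian features, use the sample mean and unbiased sample variance of each coordinate. With $N>3$ examples and true variance $v$, we have $\mathbb E\log(\hat v/v)\le0$ and $\mathbb E[v/\hat v]=(N-1)/(N-3)$. The sample mean and variance are independent, so the expected divergence per coordinate is at most

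$$\frac12\Big[\Big(1+\frac1N\Big)\frac{N-1}{N-3}-1\Big]\le\frac3{2(N-3)}.$$

Summing over the coordinates gives $K=Cp/n$. $\square$

### A.6. Proof of Theorem 6.1

Let $b=\lfloor p/3\rfloor$ and $L=p-b$. Three cells have law $\mathcal N(0,I_p)$, so fresh examples from them carry no information. In cell $(1,0)$, take

$$x=(u,\Theta u+z),\qquad u\sim\mathcal N(0,I_b),\quad z\sim\mathcal N(0,I_L),$$

with $u,z$ independent. If $\|\Theta\|_{\rm op}\le3$, the map $(u,z)\mapsto x$ and its inverse have norm at most $4$. The covariance eigenvalues then lie in $[1/16,16]$.

**The prior.** Let $\nu=\mathcal N(0,I_b/b)$. For each $l=1,\dots,L$, draw a public codebook of $2^l$ independent vectors from $\nu$. Independently for each $l$, row $\theta_l$ of $\Theta$ is a uniform codeword with probability $1/2$, and a fresh draw from $\nu$ otherwise. After averaging over the codebooks, $\Theta$ has i.i.d. $\mathcal N(0,1/b)$ entries. Hence $\|\Theta\|_{\rm op}\le3$ with probability $1-o(1)$.

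Let $N$ count cell $(1,0)$. Its data consist of a Gaussian matrix $U\in\mathbb R^{N\times b}$ and the columns $v_l=U\theta_l+z_l$. With probability $1-o(1)$,

$$N\ge\pi_{\min}n/2,\qquad\|U\|_{\rm op}^2\le9b,\qquad\|U\|_F^2/(Nb)\in[0.9,1.1].$$

Condition on such a $U$. The $L$ blocks, each comprising a codebook, a row and a column, are then independent.

**One block.** Put $\Gamma=I_N+UU^{\mathsf T}/b$. Let $\ell(\theta,v)$ be the ratio of the densities of $\mathcal N(U\theta,I)$ and $\mathcal N(0,\Gamma)$ at $v$. Then $\int\ell(\theta,v)\,\nu(d\theta)=1$.

For $\theta\sim\nu$ and $v=U\theta+z$ with $z\sim\mathcal N(0,I_N)$,

$$2\log\ell(\theta,v)=\log\det\Gamma+v^{\mathsf T}\Gamma^{-1}v-\|z\|^2=\log\det\Gamma+O_P(\sqrt n),$$

because both quadratic forms have law $\chi_N^2$. Concavity of the logarithm, and $\log(1+t)\ge t/4$ on $[0,9]$, give

$$0.9N/4\le\log\det\Gamma\le N\log2.1.$$

Since $L\ge2n/3$, we obtain $1\le\log_2\ell(\theta,v)\le L$ with probability $1-o(1)$.

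Call $(\theta,v)$ *separated* if $\|\theta\|\le2$ and a draw $\theta'$ from the posterior $\nu(\cdot\mid v)$ satisfies

$$\|\theta'\|^2-\langle\theta,\theta'\rangle\ge1/20\tag{7}$$

with probability at least $1/2$.

For $(\theta,v)$ generated as above, both $\theta$ and $\theta'$ have marginal law $\nu$, so their squared norms are $1+o_P(1)$. Their difference is centered Gaussian with covariance $2(bI+U^{\mathsf T}U)^{-1}\succeq I/(5b)$. The left side of (7) is therefore

$$\tfrac12\|\theta-\theta'\|^2+o_P(1)\ge\tfrac1{10}-o_P(1).$$

By Markov's inequality, $(\theta,v)$ is separated with probability $1-o(1)$.

**Finding an uncertain block.** A codeword $\theta$ in block $l$ is a *hit* if $(\theta,v_l)$ is separated and

$$2^{-l}\ell(\theta,v_l)\ge1,\qquad2^{-l}\sum_{\vartheta\text{ in codebook }l}\ell(\vartheta,v_l)\le4.$$

Suppose $\theta_l$ is a codeword, $(\theta_l,v_l)$ is separated, and $\lfloor\log_2\ell(\theta_l,v_l)\rfloor=l$. The other codewords contribute conditional mean at most one to the normalized sum. By Markov's inequality, $\theta_l$ is then a hit with probability at least $1/2$.

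Given that $\theta_l$ is a codeword, the law of $(\theta_l,v_l)$ does not depend on $l$. Thus

$$\sum_{l=1}^L\mathbb P(\text{block }l\text{ has a hit})\ge\frac14\sum_{l=1}^L\mathbb P\big(\text{separated},\ \lfloor\log_2\ell\rfloor=l\big)=\frac14-o(1).$$

By independence, a hit exists with probability at least $1-e^{-1/4}-o(1)\ge1/5$.

**The learner.** It takes the first hit $(l,\theta)$ and outputs

$$f(x)=\big(x_{b+l}-\langle\theta,x_{1:b}\rangle/2\big)/\sqrt2,$$

or zero if there is no hit. Its weight vector has norm at most one.

The variance of $\sqrt2f$ is $1+\|\theta\|^2/4\le2$ in the three standard cells. In cell $(1,0)$ it is

$$1+\|\theta\|^2/4+\big(\|\theta_l\|^2-\langle\theta,\theta_l\rangle\big).$$

So $V_P(f)=0$ if $\theta_l=\theta$. If (7) holds with $\theta'=\theta_l$, the variance ratio is at least $41/40$, and $V_P(f)\ge2c$ for an absolute constant $c>0$.

Given the codebooks and the data, the posterior of row $l$ gives unnormalized weight $2^{-l}\ell(\vartheta,v_l)$ to each codeword $\vartheta$, and weight one to $\nu(\cdot\mid v_l)$. At a hit, the total weight is at most five. Hence $V_P(f)=0$ has posterior probability at least $1/5$, and $V_P(f)\ge2c$ has posterior probability at least $1/10$. Every auditor therefore errs by at least $c$ with conditional probability at least $1/10$.

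By averaging, we can fix codebooks for which

$$\tfrac1{10}\mathbb P(\text{a hit exists})-\mathbb P(\|\Theta\|_{\rm op}>3)\ge1/60.$$

This fixes the learner. For every auditor, some $\Theta$ with $\|\Theta\|_{\rm op}\le3$ then has the claimed error probability. $\square$

## B. Algorithms

Both algorithms use the actual path and the quantities $j_{\max},T$ from Appendix A. If a cell has too few examples to form the path and the initial estimate, they return an arbitrary output.

**Algorithm 1: Corrected means**

1. Draw $j$ uniformly from $\{0,\dots,j_{\max}\}$ and form the path of length $j$.
2. Let $\hat\mu_{0,g}$ be the cell means of $D_0$, and set $\eta=\min\{1,\sqrt{p/(nJT)}\}$.
3. For $t=0,\dots,j-1$, compute $\Pi_t=A(D_t,\hat\mu_t)$ with a fresh seed, and for each cell set
$$\hat\mu_{t+1,g}=\hat\mu_{t,g}+\eta\,\Pi_t(x_{t,g}-\hat\mu_{t,g}).$$
4. Return $\hat\mu_j$.

**Algorithm 2: Corrected distributions**

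1. Set $B=\lceil\sqrt{\bar w/K}\rceil$. Draw $k$ uniformly from $\{0,\dots,\lfloor j_{\max}/B\rfloor\}$ and form the path of length $Bk$.
2. Apply the density estimator to each cell of $D_0$ to obtain $Q_0$.
3. For $t=0,\dots,k-1$, compute $f_t=A(D_{Bt},Q_t)$ with a fresh seed. In each cell:
   - Let $P_B$ be the empirical law of $x_{Bt,g},\dots,x_{Bt+B-1,g}$.
   - Among the indicators of $\{f_t>\tau\}$ and $\{f_t\ge\tau\}$, choose $h$ maximizing $|P_Bh-Q_{t,g}h|$.
   - With $a=P_Bh-Q_{t,g}h$, set $dQ_{t+1,g}\propto e^{4ah}dQ_{t,g}$.
4. Return $Q_k$.
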